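# A Short Proof of the Threshold Theorem for Generalized Performance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Many metrics for binary classification, among them the F-measure and the Jaccard coefficient, are ratios of two affine functions of the confusion matrix. Koyejo, Natarajan, Ravikumar and Dhillon showed that such a metric is maximized by thresholding the conditional probability of the positive class at an explicit level. Existing proofs use first-order conditions, solve a fixed-point equation, or transfer optimal solutions to and from a cost-sensitive problem. We give a one-paragraph proof from the fact that two functions which differ by a constant and have the same finite infimum are equal. This single step shows that the threshold rule is optimal, identifies all other optimal classifiers, and gives the exact regret of every classifier. It does not presuppose that an optimum exists, places no condition on the distribution, and allows the denominator to vanish. As an application we derive consistency guarantees for threshold search.

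## 1 Introduction

For accuracy, the best prediction at a point $x$ can be chosen without regard to any other point. A ratio such as the $F_1$ measure couples all predictions through its denominator. The main theorem of Koyejo et al. [1, Theorem 2] says that the best classifier is nevertheless a threshold on $\mathbb{P}(Y=1\mid X=x)$, at a level determined by the optimal value of the metric.

Our proof compares two ways of measuring how bad a classifier is. One is its regret multiplied by its denominator. The other is its weighted disagreement with the threshold rule. Expanding the definitions shows that the two differ by a constant. Both have infimum zero, so they are equal, and the theorem follows. The complete proof is the first item in Appendix B and invokes no other result.

**Related Work.** Three approaches to the theorem are known. The original proof [1] uses Fréchet derivatives and a first-order optimality condition, and must then pass from local to global optimality.

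The second approach locates the threshold as the root of an equation and then compares the resulting rule with every competitor. It was developed for the F-measure by Zhao et al. [2] and Chzhen [3], and under a fairness constraint by Gaucher et al. [4]. Most recently, Della Vecchia [5] used it to give a simplified derivation for ratios, assuming a bounded density for the conditional probability and several inequalities among the coefficients. Regret identities of the type (3) below appear in [3, Lemma 1] and [5, Lemma 2]. The latter is stated with prefactor $c_1$, which agrees with ours when $d_1=0$.

The third approach, the shortest and the closest to ours, is Dinkelbach's linearization of a ratio [6]. Parambath et al. [7] and Narasimhan et al. [8] used it to reduce ratio metrics to cost-sensitive classification. Kotłowski and Dembczyński [9] recover the threshold this way and observe that no density is needed. They start from a maximizer, and assume a monotone metric whose denominator is bounded away from zero. Mao et al. [10, Theorems 3.1 and 5.1], with the same bound on the denominator, prove both directions of the equivalence between the two problems and show that the linearized problem has value zero. See also Bao and Sugiyama [11, Proposition 14] for a description of the set of optimal classifiers.

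We take from this third line of work the linearization and the observation that its optimal value is zero. We also use the pointwise identity behind the classical excess-risk formula [12, Theorem 2.2]. Our contribution is to join them by comparing infima. No maximizer has to be assumed or constructed, no cost-sensitive problem has to be set up, and no solution has to be transferred in either direction. Relative to the first two approaches, this removes the calculus and the root finding. Relative to the third, the ingredients are the same and the saving is in steps and hypotheses.

## 2 Generalized Performance Metrics

Let $(X,Y)$ have an arbitrary distribution on $\mathcal{X}\times\{0,1\}$, and write $\eta=\mathbb{P}(Y=1\mid X)$ and $\pi=\mathbb{P}(Y=1)$. As in [1], the set $\Theta$ of classifiers consists of the measurable maps $\theta:\mathcal{X}\to[0,1]$, where $\theta(x)$ is the probability of predicting 1. Put

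$$\mathrm{TP}(\theta)=\mathbb{E}[\eta\theta],\qquad \gamma(\theta)=\mathbb{E}[\theta].$$

The other entries of the confusion matrix are $\mathrm{FP}=\gamma-\mathrm{TP}$, $\mathrm{FN}=\pi-\mathrm{TP}$ and $\mathrm{TN}=1-\pi-\gamma+\mathrm{TP}$. Every ratio of affine functions of the four entries can therefore be written as

$$\mathcal{L}(\theta)=\frac{N(\theta)}{D(\theta)}=\frac{c_0+c_1\mathrm{TP}(\theta)+c_2\gamma(\theta)}{d_0+d_1\mathrm{TP}(\theta)+d_2\gamma(\theta)},\tag{1}$$

with real coefficients that may depend on the distribution.

Call $\theta$ *admissible* if $D(\theta)\neq0$, that is, if $\mathcal{L}(\theta)$ is defined. Let $\mathcal{L}^*$ be the supremum of $\mathcal{L}$ over admissible classifiers. A *Bayes classifier* is an admissible classifier that attains it. We set $\mathrm{sign}(t)=1$ for $t\ge0$ and $\mathrm{sign}(t)=0$ for $t<0$.

**Optimal Classifier**

**Assumption 1.** *Some classifier is admissible, $\mathcal{L}^*$ is finite, and $D\ge0$ on $\Theta$.*

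Remark 3 explains why this loses no generality. The following is the theorem of [1], together with its converse and the regret formula.

**Theorem 2.** *Let $\mathcal{L}$ be a metric of the form (1) satisfying Assumption 1, with $c_1\ne d_1\mathcal{L}^*$. Define*

$$\delta^*=\frac{d_2\mathcal{L}^*-c_2}{c_1-d_1\mathcal{L}^*},\qquad
\theta^*=\begin{cases}\mathrm{sign}(\eta-\delta^*)&\text{if } c_1>d_1\mathcal{L}^*,\\ \mathrm{sign}(\delta^*-\eta)&\text{if } c_1<d_1\mathcal{L}^*.\end{cases}\tag{2}$$

*Then every admissible $\theta$ satisfies*

$$\mathcal{L}^*-\mathcal{L}(\theta)=\frac{|c_1-d_1\mathcal{L}^*|}{D(\theta)}\;\mathbb{E}\big[\,|\eta-\delta^*|\,|\theta-\theta^*|\,\big].\tag{3}$$

*In particular:*

1. *The rule $\theta^*$ is a Bayes classifier whenever $\mathcal{L}(\theta^*)$ is defined.*
2. *The Bayes classifiers are exactly the admissible classifiers that equal $\theta^*$ almost surely on $\{\eta\neq\delta^*\}$.*

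The proof multiplies (3) by $D(\theta)$ and compares the infima of the two sides (see Appendix B).

**Remark 3.** *The first two parts of Assumption 1 are needed for (2) to make sense. The third is a sign convention, implicit in [1]. If $D\le0$, negate both $N$ and $D$, which leaves the metric unchanged. If $D$ takes both signs, the metric is constant and the theorem holds trivially (Lemma 8 in Appendix A).*

The familiar thresholds follow by substitution in (2). They are $1/2$ for accuracy, $\pi$ for the AM measure, $\mathcal{L}^*/(1+\beta^2)$ for $F_\beta$, $\mathcal{L}^*/(1+\mathcal{L}^*)$ for the Jaccard coefficient, and $\mathcal{L}^*$ for precision. The equation on which the fixed-point proofs rest comes out as a by-product.

**Corollary 4.** *In the setting of Theorem 2,*

$$\mathbb{E}\big[\big((c_1-d_1\mathcal{L}^*)(\eta-\delta^*)\big)_+\big]=d_0\mathcal{L}^*-c_0 .$$

For $F_\beta=(1+\beta^2)\mathrm{TP}/(\beta^2\pi+\gamma)$ this reads $\mathbb{E}(\eta-\delta^*)_+=\beta^2\pi\delta^*$, the equation of [2, 3].

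## 3 Algorithms

We now apply (3) to the two procedures of [1]. Nothing in this section is needed for Theorem 2.

Both procedures split an i.i.d. sample into parts $\mathcal{S}_1$ and $\mathcal{S}_2$, whose sizes tend to infinity. They build candidates $\hat\theta_\delta$ from $\mathcal{S}_1$ and return the one that maximizes the empirical metric on $\mathcal{S}_2$. Write $m=|\mathcal{S}_2|$, and mark empirical quantities on $\mathcal{S}_2$ with a subscript $m$.

**Algorithm 1 (plug-in).** Fit an estimate $\hat\eta:\mathcal{X}\to[0,1]$. The candidates are $\hat\theta_\delta=\mathrm{sign}(\hat\eta-\delta)$ for $\delta\in(0,1)$.

**Algorithm 2 (weighted loss).** For each $\delta$ in a finite grid $G_m\subset(0,1)$, fit a score $\hat\phi_\delta$ using the loss $\ell_\delta(t,y)=(1-\delta)\,y\,\ell(t)+\delta(1-y)\,\ell(-t)$. The candidates are $\hat\theta_\delta=\mathrm{sign}(\hat\phi_\delta)$.

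This grid version of Algorithm 2 is the one run in the experiments of [1]. We make no claim about its version with an unrestricted search over $\delta$.

### 3.1 Consistency of the algorithms

An algorithm is *consistent* if its output satisfies $\mathcal{L}(\hat\theta)\xrightarrow{p}\mathcal{L}^*$. In this subsection we assume that $D\ge B>0$ on $\Theta$, that $c_1>d_1\mathcal{L}^*$, and that $\delta^*\in[0,1]$, the closure of the range searched. Define

$$\Delta_\delta(\theta)=\mathbb{E}\big[|\eta-\delta|\,|\theta-\mathrm{sign}(\eta-\delta)|\big]=\mathbb{E}\big[(\eta-\delta)_+-(\eta-\delta)\theta\big].$$

This is the excess of the weighted risk $(1-\delta)\mathrm{FN}+\delta\,\mathrm{FP}$ over its minimum.

**Lemma 5.** *Either algorithm is consistent provided that, with $\delta$ ranging over its search set,*

1. $\inf_\delta\big(\Delta_\delta(\hat\theta_\delta)+|\delta-\delta^*|\big)\xrightarrow{p}0$, *and*
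2. $\epsilon_m:=\sup_\delta\big(|\mathrm{TP}_m(\hat\theta_\delta)-\mathrm{TP}(\hat\theta_\delta)|+|\gamma_m(\hat\theta_\delta)-\gamma(\hat\theta_\delta)|\big)\xrightarrow{p}0$.

The reduction to weighted risk followed by validation is the scheme of [9]. It gives the following counterparts of [1, Theorems 10 and 11].

**Theorem 6.** *If $\hat\eta(X)\to\eta(X)$ in probability, over $\mathcal{S}_1$ and an independent $X$, then Algorithm 1 is consistent.*

**Theorem 7.** *Let $\ell:\mathbb{R}\to[0,\infty)$ be convex and differentiable at $0$, with $\ell'(0)<0$. Let the grids $G_m$ be increasing, with dense union and $\log|G_m|=o(m)$. Suppose that for each fixed $\delta$ in their union, the $\ell_\delta$-risk of $\hat\phi_\delta$ tends in probability to its infimum over measurable scores. Then Algorithm 2 is consistent.*

## 4 Examples

### 4.1 A two-point domain: Optimal decisions

Let $X$ be uniform on two points with $\eta=(1/4,\,3/4)$, and take the Jaccard coefficient $\mathrm{TP}/(\pi+\gamma-\mathrm{TP})$. Then $\mathcal{L}^*=3/5$, $\delta^*=3/8$ and $\theta^*=(0,1)$. Table 1 lists the two functions that the proof compares.

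| $\theta$ | $\mathcal{L}$ | $D$ | $D\cdot(\mathcal{L}^*-\mathcal{L})$ | $\frac85\,\mathbb{E}\big[\lvert\eta-\delta^*\rvert\,\lvert\theta-\theta^*\rvert\big]$ |
|---|---|---|---|---|
| (0, 0) | 0 | 1/2 | 3/10 | 3/10 |
| (1, 0) | 1/7 | 7/8 | 2/5 | 2/5 |
| (0, 1) | 3/5 | 5/8 | 0 | 0 |
| (1, 1) | 1/2 | 1 | 1/10 | 1/10 |

Table 1: The identity (3) for the Jaccard coefficient.

### 4.2 Boundary cases: Necessity of the qualifications

Theorem 2 makes explicit three points that the statement in [1] leaves implicit. None can be avoided.

- **Sign of the denominator.** Write $\mathcal{L}=\mathrm{TP}$ as $(-\mathrm{TP})/(-1)$. Formula (2) then gives $\mathrm{sign}(-\eta)$, which has no true positives.
- **Ties.** Take the negative predictive value $\mathrm{TN}/(1-\gamma)$ on the two-point domain. Here $\delta^*=1/4$, and $\theta^*=(1,1)$ is not admissible. The Bayes classifiers are $(s,1)$ with $0\le s<1$, as part 2 predicts.
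- **Existence.** Take precision $\mathrm{TP}/\gamma$ with $\eta$ uniform on $[0,1]$. Here $\delta^*=\mathcal{L}^*=1$ and $\theta^*=0$ almost surely. No Bayes classifier exists, again as part 2 predicts.

## 5 Conclusions and Future Work

The threshold theorem, its converse and the exact regret formula all follow from one comparison of infima. The argument depends on the level sets of the metric being hyperplanes. It would be interesting to find an equally direct proof for metrics with curved level sets, such as the geometric mean of the true positive and true negative rates.

## Appendix A

The following lemma serves only to justify Remark 3.

**Lemma 8.** *Suppose that $\mathcal{L}^*$ is finite and $D$ takes both signs on $\Theta$. Then $\mathcal{L}=\mathcal{L}^*$ on all admissible classifiers. If also $c_1\neq d_1\mathcal{L}^*$, then $\eta=\delta^*$ almost surely, so both sides of (3) vanish.*

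*Proof.* Let $D(\theta_0)<0<D(\theta_1)$. Along the segment $(1-t)\theta_0+t\theta_1$, the denominator has a single zero $t_0\in(0,1)$ and the metric has the form $a+b/(t-t_0)$. This is bounded above on both sides of $t_0$, so $b=0$. Thus $\mathcal{L}(\theta_0)=\mathcal{L}(\theta_1)$ for every such pair, which proves the first claim.

The affine function $N-\mathcal{L}^*D$ therefore vanishes at every admissible classifier. A segment starting at $\theta_1$ contains at most one inadmissible point, so this function vanishes on all of $\Theta$. Its linear part $(c_1-d_1\mathcal{L}^*)\,\mathbb{E}[(\eta-\delta^*)\theta]$ is then zero for every $\theta$. Taking $\theta=1_{\{\eta>\delta^*\}}$ and $\theta=1_{\{\eta<\delta^*\}}$ gives the second claim. $\square$

## Appendix B: Proofs

### Proof of Theorem 2

*Proof.* Put $w=(c_1-d_1\mathcal{L}^*)\eta+c_2-d_2\mathcal{L}^*=(c_1-d_1\mathcal{L}^*)(\eta-\delta^*)$. In both cases of (2) we have $\theta^*=\mathrm{sign}(w)$, so $|w|\,|\theta-\theta^*|=w(\theta^*-\theta)$. Hence the two nonnegative functions of an admissible $\theta$,

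$$\begin{aligned}
R(\theta)&:=D(\theta)\big(\mathcal{L}^*-\mathcal{L}(\theta)\big)&&=\;d_0\mathcal{L}^*-c_0-\mathbb{E}[w\theta],\\
W(\theta)&:=\mathbb{E}\big[|w|\,|\theta-\theta^*|\big]&&=\;\mathbb{E}[w\theta^*]-\mathbb{E}[w\theta],
\end{aligned}\tag{4}$$

differ by a constant. We have $\inf R=0$, because $\mathcal{L}^*=\sup\mathcal{L}$ and $D\le|d_0|+|d_1|+|d_2|$. We have $\inf W=0$, because for admissible $\theta$ and $0<t\le1$ the mixture $\theta_t=t\theta+(1-t)\theta^*$ has $D(\theta_t)\ge tD(\theta)>0$ and $W(\theta_t)=tW(\theta)$. So the constant is zero and $R=W$, which is (3). Parts 1 and 2 record when the right side of (3) vanishes. $\square$

### Proof of Corollary 4

*Proof.* The constant terms in (4) are equal, and $w\theta^*=w_+$. $\square$

### Proof of Lemma 5

*Proof.* For $s\in[0,1]$ the map $u\mapsto u_+-us$ is 1-Lipschitz, so $\Delta_{\delta^*}\le\Delta_\delta+|\delta-\delta^*|$. By (3),

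$$\mathcal{L}^*-\mathcal{L}(\hat\theta_\delta)\le\frac{c_1-d_1\mathcal{L}^*}{B}\big(\Delta_\delta(\hat\theta_\delta)+|\delta-\delta^*|\big).$$

Condition 1 thus gives $\sup_\delta\mathcal{L}(\hat\theta_\delta)\xrightarrow{p}\mathcal{L}^*$.

Once $\epsilon_m$ is below a fixed positive constant, every candidate has $D_m\ge B/2$ and

$$\mathcal{L}_m-\mathcal{L}=\frac{(N_m-N)-\mathcal{L}\cdot(D_m-D)}{D_m}.$$

Since $|\mathcal{L}|\le(|c_0|+|c_1|+|c_2|)/B$, it follows that $|\mathcal{L}_m-\mathcal{L}|\le K\epsilon_m$ on all candidates, where $K$ depends only on $B$ and the coefficients. The empirical maximizer then satisfies $\mathcal{L}(\hat\theta)\ge\sup_\delta\mathcal{L}(\hat\theta_\delta)-2K\epsilon_m$, and condition 2 completes the proof. $\square$

### Proof of Theorem 6

*Proof.* Wherever $\mathrm{sign}(\hat\eta-\delta)\ne\mathrm{sign}(\eta-\delta)$, we have $|\eta-\delta|\le|\hat\eta-\eta|$. So $\Delta_\delta(\hat\theta_\delta)\le\mathbb{E}_X|\hat\eta-\eta|$ for every $\delta$. This bound tends to zero in mean, because $|\hat\eta-\eta|\le1$ tends to zero in probability. Letting $\delta$ approach $\delta^*$ gives condition 1 of Lemma 5.

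The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that the empirical distribution function $F_m$ of $m$ i.i.d. real variables with distribution function $F$ satisfies $\mathbb{P}(\sup_t|F_m(t)-F(t)|>\epsilon)\le2e^{-2m\epsilon^2}$. Conditionally on $\mathcal{S}_1$, for $\delta\in(0,1)$,

$$\gamma(\hat\theta_\delta)=\mathbb{P}(\hat\eta(X)\ge\delta),\qquad \mathrm{TP}(\hat\theta_\delta)=\mathbb{P}(Y\hat\eta(X)\ge\delta).$$

Applying the inequality to $-\hat\eta(X)$ and $-Y\hat\eta(X)$ gives condition 2. $\square$

### Proof of Theorem 7

*Proof.* Scott [14] shows that for such an $\ell$ and fixed $\delta\in(0,1)$, if the $\ell_\delta$-risks of scores $\phi_j$ tend to the infimum over measurable scores, then $\Delta_\delta(\mathrm{sign}(\phi_j))\to0$. Hence $\Delta_\delta(\hat\theta_\delta)\xrightarrow{p}0$ for each fixed $\delta$ in the union of the grids. Such a $\delta$ can be taken arbitrarily close to $\delta^*$, and it lies in $G_m$ for all large $m$. This gives condition 1 of Lemma 5.

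Conditionally on $\mathcal{S}_1$, Hoeffding's inequality and a union bound give $\mathbb{P}(\epsilon_m>2\epsilon)\le4|G_m|e^{-2m\epsilon^2}\to0$ for every $\epsilon>0$. This is condition 2. $\square$
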